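\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bx}{{\bf x}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\pen}{\mathrm{pen}}

\title{\textbf{A cube-root law for additive regression with many pairwise weakly dependent covariates}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study additive regression for a bounded transform of the response, with strongly mixing observations, a known design density and a number $d$ of covariates that may far exceed the sample size $n$. No sparsity is assumed, and the $\chi^2$ dependence between any two covariates is at most $A$. We determine the minimax prediction risk over Besov balls of smoothness $s>1/2$, up to constant factors and jointly in $n$, $d$ and $A$, and we attain it adaptively. For large $d$, pairwise dependence costs exactly $(A/n)^{1/3}$. In particular, when $s>1$ and $d\ge n^{s/3}$, no estimator converges faster than $n^{-1/3}$, even if all bivariate densities are uniformly close to $1$. The least favourable designs come from polynomial codes. We also show that the design density has to be known: otherwise, polynomially many covariates already rule out uniform consistency.
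\end{abstract}

\section{Introduction}
\subsection{Problem statement}
Consider a strictly stationary process $(Y_i,\bX_i)_{i\in\mathbb{Z}}$ with values in $\RR\times[0,1]^d$, and a given bounded function $\rho$. We observe $(Y_1,\bX_1),\ldots,(Y_n,\bX_n)$ and assume that
\begin{equation}\label{model}
g(\bx)=\EE(\rho(Y_1)\mid \bX_1=\bx)=\mu+\sum_{\ell=1}^d g_\ell(x_\ell).
\end{equation}
The density $f$ of $\bX_1$ is known, is bounded from below and has uniform marginals. This is the model of Chesneau, Fadili and Maillot \cite{cfm}.

The data can be dependent in two directions: along time and across the $d$ coordinates. Along time, \cite{cfm} combines mixing with a bound on the difference between the joint density of two observations and the product of their densities, and finds that such dependence is essentially free. We put the same kind of bound on two \emph{coordinates}. The $\LL_2$ geometry of additive functions depends on the bivariate marginals alone, so this is a natural notion of weak dependence for \eqref{model}. Is it also free when $d$ is large? If not, what does it cost?

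\subsection{Overview of previous work}
For fixed $d$ and components of smoothness $s$, the optimal squared error is $n^{-2s/(2s+1)}$ \cite{stone}. The wavelet estimator of \cite{cfm} attains it under strong mixing, up to a logarithm.

For growing $d$, sharp results rely on sparsity or on conditions involving all the coordinates together. Examples are a product design \cite{rwy}, constraints on the sum of the smoothness norms \cite{yz,tz}, and a joint density bounded above and below uniformly in $d$ \cite{fgl}. Raskutti, Wainwright and Yu \cite{rwy} noticed that a uniform bound on $g$, which is automatic in \eqref{model}, leads to faster rates in high dimension.

\subsection{Contributions}
Let $f_{\ell,v}$ be the bivariate marginals of $f$, and suppose that $\iint(f_{\ell,v}-1)^2\le A$ for all $\ell\ne v$. We prove that the minimax prediction risk, for the worst such design, is of order
\begin{equation}\label{rate}
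r_n(d,A)=\min\left\{ d\,n^{-\frac{2s}{2s+1}},\ \sqrt{\frac{d^{1/s}}{n}},\
n^{-\frac{s}{2s+1}}+\Big(\frac{A}{n}\Big)^{1/3}+\sqrt{\frac{\ln (2d)}{n}}\right\}.
\end{equation}
This holds for every $s>1/2$, $d\ge1$ and $A\in[0,\infty]$ such that $r_n(d,A)\le1/\ln n$. No logarithm is lost to mixing or to adaptation.

The main point is the term $(A/n)^{1/3}$, which does not involve $s$. It arises as follows. A bounded additive function can be approximated, with squared error $1/k$, by an additive function of about $k$ coordinates. Dependence among $k$ coordinates can amplify about $Ak^2$ directions, and each of them has to be estimated. Balancing $1/k$ against $Ak^2/n$ gives the cube root. Designs built from polynomial codes show that this count is attained, with bounded and smooth components.

We then examine the assumption that $f$ is known. For fixed $A>0$ and $d\ge 6n^{4s}$, neither $g$ nor a single component can be estimated with uniform consistency without it. With it, both are estimated at polynomial rates for every polynomial $d$.

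\subsection{Paper organization}
Section~\ref{sec:assump} lists the assumptions. Section~\ref{sec:wav} introduces the function classes and states their entropy. The estimator is built in Section~\ref{sec:estim}, and the three main theorems are in Section~\ref{sec:minimax}. Section~\ref{sec:prior} compares them with the literature, and Section~\ref{sec:proofs} contains the proofs.

\section{Notations and assumptions}\label{sec:assump}
We write $\|\cdot\|$ for the $\LL_2$ norm with respect to Lebesgue measure, on $[0,1]$ or on $[0,1]^d$. For a density $w$ on $[0,1]^d$ with uniform marginals, we set
\[
\langle h,h'\rangle_w=\int hh'w,\qquad \|h\|_w^2=\langle h,h\rangle_w,\qquad
\chi^2(w)=\max_{\ell\ne v}\iint(w_{\ell,v}-1)^2,
\]
with $\chi^2(w)=0$ if $d=1$. The function $\rho$ and the positive constants $c,\gamma,c_1,C_0$ below are fixed, whereas $d$ and $A$ may vary with $n$.

\paragraph{Assumptions on the variables.}
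Each $g_\ell$ has integral zero. The density $f$ has uniform marginals and satisfies
\begin{equation}\label{design}
f\ge c,\qquad \chi^2(f)\le A,
\end{equation}
where $c\in(0,1)$ and $A\in[0,\infty]$. The value $A=0$ means pairwise independence, and $A=\infty$ imposes nothing.

\paragraph{Strong mixing assumption.}
Let $\alpha_m$ be the supremum of $|\PP(E\cap E')-\PP(E)\PP(E')|$ over the events $E$ determined by $(Y_i,\bX_i)_{i\le0}$ and $E'$ determined by $(Y_i,\bX_i)_{i\ge m}$. We require
\begin{equation}\label{mix}
\alpha_m\le\gamma e^{-c_1m},\qquad m\ge1 .
\end{equation}

\paragraph{Boundedness assumptions.}
The function $\rho$ is measurable, is not Lebesgue-a.e.\ constant, and is scaled so that $|\rho|\le1$. For $1\le m\le n$ and all bounded $u,v$,
\begin{equation}\label{cov}
\big|\cov\big(\rho(Y_0)u(\bX_0),\rho(Y_m)v(\bX_m)\big)\big|\le C_0\,\EE|u(\bX_0)|\,\EE|v(\bX_0)|.
\end{equation}
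Independent observations satisfy \eqref{mix} and \eqref{cov}. The assumptions of \cite{cfm} also imply \eqref{cov}. Indeed, if the density of $(Y_0,\bX_0,Y_m,\bX_m)$ differs from the product density by at most $C$, one can take $C_0=Cc^{-2}(\int|\rho|)^2$.

\section{Wavelets and Besov balls}\label{sec:wav}
\subsection{Besov balls}
Fix an orthonormal wavelet basis of $\LL_2([0,1])$ as in \cite{cdv}, with $R$ vanishing moments and coarsest level $\tau\ge1$. We count the scaling functions as level $\tau-1$, so that level $j$ has at most $2^{j+1}$ elements. Let $s\in(1/2,R)$, $p,q\in[1,\infty]$ and $M>0$. The ball $\BB^s_{p,q}(M)$ consists of the functions whose coefficients $\beta_{j,k}$ satisfy
\[
\Big\|\Big(2^{j(s+1/2-1/p)}\|(\beta_{j,k})_k\|_{\ell_p}\Big)_{j\ge\tau-1}\Big\|_{\ell_q}\le M .
\]
By H\"older's inequality,
\begin{equation}\label{embed}
\BB^s_{\infty,1}(M/2)\subseteq\BB^s_{p,q}(M)\subseteq\BB^{s'}_{1,\infty}(2M),\qquad 1/2<s'\le s.
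\end{equation}

\subsection{Bounded additive classes}
Let $\mathcal G(s,M)$ be the set of functions $\mu+\sum_{\ell=1}^dh_\ell(x_\ell)$ such that
\[
|\mu|\le1,\qquad h_\ell\in\BB^s_{1,\infty}(M),\qquad \int_0^1h_\ell=0,\qquad \sum_{\ell=1}^d\|h_\ell\|\le2 .
\]
The last constraint is not an additional assumption on the model.

\begin{proposition}\label{member}
Under the assumptions of Section~\ref{sec:assump}, if every $g_\ell$ lies in $\BB^s_{p,q}(M)$, then $g\in\mathcal G(s',M')$ for all $s'\in(1/2,s]$ and $M'\ge2M$.
\end{proposition}

Let $\mathcal N(\varepsilon,T,\|\cdot\|_w)$ be the smallest number of balls of radius $\varepsilon$, centred in $T$, that cover $T$.

\begin{proposition}[Entropy]\label{entropy}
Let $w$ be a density with uniform marginals and $\chi^2(w)\le A$. For $0<\varepsilon\le1$, the quantity $\ln\mathcal N(\varepsilon,\mathcal G(s,M),\|\cdot\|_w)$ is at most
\[
C\min\Big\{d^{1+1/(2s)}\varepsilon^{-1/s},\ \ d^{1/s}\varepsilon^{-2},\ \
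\varepsilon^{-2-2/s}+A\varepsilon^{-4}+\varepsilon^{-2}\ln(2d)\Big\}.
\]
The constant $C$ depends only on $s$, $M$ and the basis, and is locally bounded in $s$.
\end{proposition}

\section{The estimator}\label{sec:estim}
We treat two losses at once by means of a weight $w$, equal either to $f$ or to the constant $1$. The first choice corresponds to prediction and the second to marginal integration.

\subsection{Coefficient estimators}
Let $\kappa\ge1$ be a large constant, and let $\mathcal K$ be the set of integers $K$ with $\ln n\le K\le n/(\kappa\ln n)$. For $K\in\mathcal K$, form $K$ consecutive blocks of $L=\lfloor n/K\rfloor$ observations. Given a function $h$, we estimate $\langle g,h\rangle_w$ by
\[
\widehat b_K(h)=\mathop{\mathrm{median}}_{1\le j\le K}\ \frac1L\sum_{i=(j-1)L+1}^{jL}\rho(Y_i)\frac{w(\bX_i)}{f(\bX_i)}h(\bX_i).
\]
Every block mean is unbiased. When $w\equiv1$ and $h$ is a wavelet in one coordinate, it is a coefficient estimator of the type used in \cite{cfm}.

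\begin{proposition}[Moment inequality]\label{moment}
Under the assumptions of Section~\ref{sec:assump}, there is a constant $V=V(\gamma,c_1,C_0)$ such that, for all $L\le n$ and all $u$ with $\|u\|_f<\infty$,
\[
\mathrm{Var}\Big(\sum_{i=1}^L\rho(Y_i)u(\bX_i)\Big)\le VL\|u\|_f^2 .
\]
\end{proposition}

\begin{proposition}[Concentration inequality]\label{conc}
Under the same assumptions, there is a constant $\kappa_0=\kappa_0(c,\gamma,c_1,C_0)$ such that, for $\kappa\ge\kappa_0$, $K\in\mathcal K$ and $\|h\|_w<\infty$,
\[
\PP\Big(|\widehat b_K(h)-\langle g,h\rangle_w|>\tfrac12\|h\|_w\sqrt{\kappa K/n}\Big)\le e^{-4K}.
\]
\end{proposition}

\subsection{Selection by pairwise comparisons}
Fix $\kappa\ge\kappa_0$. Consider the grid of pairs $(s',M')$ in which $s'\in(1/2,R)$ is a multiple of $1/\lceil\ln n\rceil$ and $M'\in\{1,\ldots,\lceil\ln n\rceil\}$. For each pair and each $K\in\mathcal K$, choose at most $e^{K/2}$ points of $\mathcal G(s',M')$ whose covering radius in $\|\cdot\|_w$ is within a factor $2$ of the best possible. Let $\mathcal S_K$ be the union of these sets over the grid. For large $n$ we have $|\mathcal S_K|\le e^K$.

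For $h,h'\in\mathcal S=\bigcup_K\mathcal S_K$, set $K(h)=\min\{K:h\in\mathcal S_K\}$, $\pen(h)=\kappa K(h)/n$ and
\[
T(h,h')=\|h\|_w^2-\|h'\|_w^2-2\,\widehat b_{\max(K(h),K(h'))}(h-h').
\]
This is an estimate of $\|h-g\|_w^2-\|h'-g\|_w^2$. Our estimator is
\begin{equation}\label{est}
\widehat g\in\mathop{\mathrm{argmin}}_{h\in\mathcal S}\Big\{\max_{h'\in\mathcal S}\big(T(h,h')-\pen(h')\big)+\pen(h)\Big\}.
\end{equation}
It is additive, and we denote its centred components by $\widehat g_\ell$. It uses $f$ and $\kappa$, but not $s$, $p$, $q$ or $M$.

\section{Minimax results}\label{sec:minimax}
Throughout, $s\in(1/2,R)$, $p,q\in[1,\infty]$ and $M>0$. The positive constants $C$, $c_*$ and $n_0$ may depend on $s$, $M$, $\kappa$, the basis and the fixed quantities of Section~\ref{sec:assump}. In the first two theorems, they do not depend on $d$, $A$ or $f$.

\begin{theorem}[Upper bound]\label{upper}
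Let $n\ge n_0$. Assume the conditions of Section~\ref{sec:assump}, with $g_\ell\in\BB^s_{p,q}(M)$ for all $\ell$. If $r_n(d,A)\le1/\ln n$, the estimator \eqref{est} with $w=f$ satisfies
\[
\EE\|\widehat g-g\|_f^2\le C\,r_n(d,A).
\]
If $r_n(d,0)\le1/\ln n$, then, whatever $A$ is, the estimator with $w\equiv1$ satisfies
\[
\sum_{\ell=1}^d\EE\|\widehat g_\ell-g_\ell\|^2\le C\,r_n(d,0).
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{lower}
For all $n\ge n_0$, $d\ge1$ and $A\in[0,\infty]$, there is a density $f$ with uniform marginals, satisfying \eqref{design}, such that
\[
\inf_{\widetilde g}\,\sup\ \EE\|\widetilde g-g\|_f^2\ge c_*\min\{1,r_n(d,A)\}.
\]
The estimators may use $f$. The supremum is over i.i.d.\ models \eqref{model} with design density $f$ and centred components in $\BB^s_{p,q}(M)$.
\end{theorem}

For fixed $A\in(0,\infty)$ and $s\le1$, we have $r_n(d,A)\asymp r_n(d,0)$, so pairwise dependence is free. For $s>1$ it is not, and the minimax risk has four regimes:
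\[
r_n(d,A)\asymp
\begin{cases}
d\,n^{-2s/(2s+1)} & \text{if } d\le n^{s/(2s+1)},\\
(d^{1/s}/n)^{1/2} & \text{if } n^{s/(2s+1)}\le d\le n^{s/3},\\
n^{-1/3} & \text{if } n^{s/3}\le d\le\exp(n^{1/3}),\\
(\ln d/n)^{1/2} & \text{if } n^{1/3}\le\ln d\le n/(2\ln n)^2 .
\end{cases}
\]
For $s>1$ and polynomial $d\ge n^{s/3}$, the rate of the case $A=0$ survives if and only if $A=O(n^{-(s-1)/(2s+1)})$. For larger $A$, the sum $g$ is harder to predict than its $d$ components are to estimate together.

\begin{remark}\label{sup}
The barrier is not caused by large values of the bivariate densities. For every $a>0$, the lower bound $c_*\min\{1,r_n(d,1)\}$ holds for a design with $|f_{\ell,v}-1|\le a$ for all $\ell\ne v$. Here $c_*$ also depends on $a$.
\end{remark}

\begin{theorem}[Unknown design]\label{unknown}
Fix $A>0$. There are constants $c_*,n_0$, which also depend on $A$, such that for $n\ge n_0$ and $d\ge6n^{4s}$,
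\[
\inf_{\widetilde g_1}\,\sup\ \EE\|\widetilde g_1-g_1\|^2\ge c_*,\qquad
\inf_{\widetilde g}\,\sup\ \EE\|\widetilde g-g\|_f^2\ge c_* .
\]
Here the estimators may not use $f$. The suprema are over all i.i.d.\ models satisfying the assumptions of Section~\ref{sec:assump}, with components in $\BB^s_{p,q}(M)$.
\end{theorem}

\section{Relation to prior work}\label{sec:prior}
The first term of \eqref{rate} is the usual additive rate. It is shown to be minimax for growing $d$ in \cite{fgl}, in a Gaussian model whose joint design density is bounded above and below uniformly in $d$. Such an upper bound makes $\|\cdot\|_f$ equivalent to $\|\cdot\|$ and excludes the effect studied here.

The closest result is \cite[Theorem 3]{rwy}. For a product design and a globally bounded class, it gives an upper bound containing the second term of \eqref{rate}, with an extra factor $\sqrt{\ln d}$ when all components are active. Theorems~\ref{upper} and~\ref{lower} identify the amount of dependence for which this term is the true rate. The term $\sqrt{\ln d/n}$ is familiar from convex aggregation \cite{tsy} and from \cite{yz}. We know of no earlier occurrence of the term $(A/n)^{1/3}$ in this problem, as an upper or a lower bound.

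For fixed $d$, Theorem~\ref{upper} has no logarithmic factor, unlike the bound of \cite{cfm}. On the other hand, it requires smoothness $s>1/2$ of all the components, and \eqref{est} is an exhaustive search with no claim to computational efficiency. When $d$ is fixed and all components are equally smooth, knowing $f$ does not change the rate \cite{stone}. Theorem~\ref{unknown} shows that this fails completely in high dimension. We do not claim that its exponent $4s$ is optimal.

Several of our tools are borrowed. The estimator combines median-of-means tournaments \cite{lm} with penalized pairwise tests \cite{birge,bbs}. The recursive splitting in the proof of Proposition~\ref{conc} follows an idea of \cite{mpr}. The entropy bound uses Maurey's sampling argument \cite{pisier}. Our designs are built from Reed--Solomon and dual BCH type codes, and graphs of polynomials are used as nearly disjoint sets in the same way in \cite{nw}. Perturbing the design and the regression together, as in the proof of Theorem~\ref{unknown}, is in the spirit of \cite{rr}.

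\section{Proofs}\label{sec:proofs}
The letter $C$ stands for constants, possibly different at each occurrence, that are free of $n$, $d$, $A$ and $\varepsilon$. We assume throughout that $n$ is large enough.

\subsection{Technical results on the function classes}
\paragraph{Proof of Proposition~\ref{member}.}
Since $f>0$, we have $|g|\le1$ Lebesgue-a.e., and so $|\mu|=|\int g|\le1$. Lebesgue measure is a product measure, so the essential oscillation of $g$ is the sum of those of the $g_\ell$. This sum is therefore at most $2$. The norm of a centred function is at most its oscillation, and \eqref{embed} completes the proof. \qed

\medskip
In the covering arguments below we allow arbitrary centres and radius $C\varepsilon$. This affects only the constants. The next lemma is classical (see \cite{bm}). We include a proof because we need uniformity in $s$.

\begin{lemma}\label{uni}
For $0<\varepsilon\le1$, we have $\ln\mathcal N(\varepsilon,\BB^s_{1,\infty}(M),\|\cdot\|)\le C\varepsilon^{-1/s}$, with $C$ locally bounded in $s>1/2$.
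\end{lemma}
\begin{proof}
Fix $J\ge\tau$ and round each coefficient towards zero to a multiple of $t=M2^{-J(s+1/2)}$. The squared error is at most
\[
\sum_{j\le J}2^{j+1}t^2+\sum_{j>J}tM2^{-j(s-1/2)}\le C2^{-2Js}.
\]
At level $j$ we obtain $t$ times an integer vector, of dimension at most $a_j=2^{j+1}$ and $\ell_1$ norm at most $b_j=2^{J-(j-J)(s-1/2)}$. The logarithm of the number of such vectors is at most $C\min(a_j,b_j)(1+|\ln(a_j/b_j)|)$. The sum of these bounds over $j$ is at most $C2^J$. It remains to take $2^J\asymp\varepsilon^{-1/s}$.
\end{proof}

The following lemma is the only place where the upper bound uses $A$.

\begin{lemma}\label{hs}
Let $w$ have uniform marginals and $\chi^2(w)\le A<\infty$. For $S\subseteq\{1,\ldots,d\}$, let $\mathcal H_S$ be the space of sums $\sum_{\ell\in S}u_\ell(x_\ell)$ of centred functions of $\LL_2([0,1])$. For every $\delta>0$, the ball $\{u\in\mathcal H_S:\|u\|\le\delta\}$ is covered by at most $\exp(2A|S|^2)$ balls of $\|\cdot\|_w$-radius $3\delta$.
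\end{lemma}
\begin{proof}
On the Hilbert space $(\mathcal H_S,\|\cdot\|)$ we have $\|u\|_w^2=\|u\|^2+\langle u,Hu\rangle$. Here $H$ is self-adjoint, its diagonal blocks vanish, and its other blocks have kernels $w_{\ell,v}-1$. So $H$ is a Hilbert--Schmidt operator, and its eigenvalues satisfy $\sum_i\lambda_i^2\le A|S|^2$.

Write $u=u'+u''$, where $u'$ is the projection on the finite-dimensional span of the eigenvectors with $\lambda_i>1$. Then $\|u''\|_w\le\sqrt2\,\delta$. In the norm $\|\cdot\|_w$, the vector $u'$ lies in an ellipsoid with semi-axes $\delta\sqrt{1+\lambda_i}\ge\delta$. By comparison of volumes, this ellipsoid is covered by at most $\prod_{\lambda_i>1}3\sqrt{1+\lambda_i}$ balls of radius $\delta$. Finally, $\ln(3\sqrt{1+\lambda})\le2\lambda^2$ for $\lambda\ge1$.
\end{proof}

\paragraph{Proof of Proposition~\ref{entropy}.}
Discretizing $\mu$ costs $\ln(3/\varepsilon)\le C\varepsilon^{-1/s}$, which each of the three bounds absorbs. So we take $\mu=0$. Let $\mathcal F$ be the set of centred elements of $\BB^s_{1,\infty}(M)$. For $\delta\le1$, Lemma~\ref{uni} gives a map $\Pi_\delta:\mathcal F\to\mathcal F$ that takes at most $\exp(C\delta^{-1/s})$ values and satisfies $\|u-\Pi_\delta u\|\le\delta$. Let $h=\sum_\ell h_\ell(x_\ell)$ be an element of the class.

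\medskip\noindent{\bf (i) The third bound.}
We may assume $A<\infty$. Put $k=\lceil\varepsilon^{-2}\rceil$ and $a_\ell=\|h_\ell\|$. The set $S_0=\{\ell:a_\ell>1/k\}$ has at most $2k$ elements. The function $h^\circ=\sum_{\ell\notin S_0}h_\ell(x_\ell)$ satisfies $\|h^\circ\|^2=\sum_{\ell\notin S_0}a_\ell^2\le2/k$.

Let $a=\sum_{\ell\notin S_0}a_\ell\le2$. Draw $\ell_1,\ldots,\ell_k$ independently outside $S_0$, with probabilities $a_\ell/a$, and set
\[
h^*=\frac ak\sum_{i=1}^k\frac{h_{\ell_i}(x_{\ell_i})}{a_{\ell_i}},
\]
or $h^*=0$ if $a=0$. Then $\EE h^*=h^\circ$. Since the marginals of $w$ are uniform, every term of the sum has norm $1$ for both $\|\cdot\|$ and $\|\cdot\|_w$. Thus $\EE\|h^*-h^\circ\|_w^2\le4/k$ and $\EE\|h^*\|^2\le6/k$. Fix a realization with $\|h^*-h^\circ\|_w^2+\|h^*\|^2\le10/k$, and write
\[
h=\sum_{\ell\in S_0}\Pi_{1/k}h_\ell+u+(h^\circ-h^*),\qquad
u=\sum_{\ell\in S_0}(h_\ell-\Pi_{1/k}h_\ell)+h^*.
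\]
We have $u\in\mathcal H_S$ for a set $S\supseteq S_0$ with $|S|\le3k$, and $\|u\|^2\le12/k$. There are at most $\exp(Ck\ln(2d)+Ck^{1+1/s})$ choices for $S$, $S_0$ and the first sum. For each of them, Lemma~\ref{hs} approximates $u$ within $C\varepsilon$ by one of at most $\exp(18Ak^2)$ functions. This proves the third bound.

\medskip\noindent{\bf (ii) The first bound.}
Let $W$ be the isonormal Gaussian process on $\LL_2(w)$. The inequalities of Sudakov and Dudley \cite{lt} state that, for every set $T$,
\[
\varepsilon\sqrt{\ln\mathcal N(\varepsilon,T,\|\cdot\|_w)}\le C\,\EE\sup_TW\le C'\int_0^{\mathrm{diam}\,T}\sqrt{\ln\mathcal N(x,T,\|\cdot\|_w)}\,dx .
\]
In one coordinate, the differences $h_\ell-\Pi_\delta h_\ell$ lie in $\BB^s_{1,\infty}(2M)$ and have norm at most $\delta$. By Dudley's inequality and $s>1/2$, the expected supremum of $W$ over them is at most $C\delta^{1-1/(2s)}$. We sum over $\ell$ and apply Sudakov's inequality. The set $\mathcal R_\delta$ of all sums $\sum_\ell(h_\ell-\Pi_\delta h_\ell)(x_\ell)$ then satisfies
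\begin{equation}\label{rem}
\ln\mathcal N(\varepsilon,\mathcal R_\delta,\|\cdot\|_w)\le Cd^2\delta^{2-1/s}\varepsilon^{-2}.
\end{equation}
The sum $\sum_\ell\Pi_\delta h_\ell(x_\ell)$ takes at most $\exp(Cd\delta^{-1/s})$ values. The choice $\delta=\varepsilon/\sqrt d$ gives the first bound.

\medskip\noindent{\bf (iii) The second bound.}
Take $\delta=1/d$, so that the right side of \eqref{rem} is $Cd^{1/s}\varepsilon^{-2}$. Now $\sum_\ell\|\Pi_\delta h_\ell\|\le3$. Hence $\sum_\ell\Pi_\delta h_\ell(x_\ell)$ lies in three times the absolutely convex hull of a fixed set of at most $d\exp(Cd^{1/s})$ unit vectors. The expected supremum of $W$ over this hull is at most $Cd^{1/(2s)}$, and Sudakov's inequality gives the second bound. \qed

\subsection{Statistical properties of the coefficient estimators}
\paragraph{Proof of Proposition~\ref{moment}.}
Write the covariance in \eqref{cov} as $\langle T_mu,v\rangle_f$. By \eqref{cov}, the operator $T_m$ has norm at most $C_0$ from $\LL_1(f)$ to $\LL_\infty(f)$. The same covariance is at most $4\alpha_m\|u\|_\infty\|v\|_\infty$ in absolute value \cite{doukhan}, so $T_m$ has norm at most $4\alpha_m$ from $\LL_\infty(f)$ to $\LL_1(f)$. By the Riesz--Thorin theorem, its norm on $\LL_2(f)$ is at most $C\sqrt{\alpha_m}$. The variance is therefore at most $L(1+C\sum_m\sqrt{\alpha_m})\|u\|_f^2$, and the series converges by \eqref{mix}. \qed

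\paragraph{Proof of Proposition~\ref{conc}.}
Let $E_j$ be the event that the $j$-th block mean differs from $\langle g,h\rangle_w$ by more than $\frac12\|h\|_w\sqrt{\kappa K/n}$. We have $\|hw/f\|_f^2\le\|h\|_w^2/c$ and $L\ge n/(2K)\ge(\kappa/2)\ln n$. Proposition~\ref{moment} and Chebyshev's inequality give
\[
\PP(E_j)\le8V/(c\kappa)\le\tfrac12e^{-60}
\]
for large $\kappa$.

Let $Q(N)$ be the largest probability of an intersection of $N$ of the events $E_j$, with $Q(N)=0$ for $N>K$. Define $N_0=1$ and $N_{i+1}=2N_i+\lceil2^i/\ln n\rceil$. Among any $N_{i+1}$ blocks, the first $N_i$ and the last $N_i$ are separated by at least $\kappa2^{i-1}$ observations. By \eqref{mix},
\[
Q(N_{i+1})\le Q(N_i)^2+\gamma\exp(-c_1\kappa2^{i-1}).
\]
For large $\kappa$, the last term is at most $\frac14\exp(-60\cdot2^{i+1})$ for all $i\ge0$. Induction then gives $Q(N_i)\le\frac12\exp(-60\cdot2^i)$.

When $2^i\le n$, we have $2^{-i}N_i\le2+i/(2\ln n)\le3$. For $3\le N\le K$, choose $i$ with $3\cdot2^i\le N<6\cdot2^i$. Since $Q$ is nonincreasing, we get $Q(N)\le e^{-10N}$, and this also holds for $N\in\{1,2\}$.

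If the median deviates by more than the stated amount, at least $K/2$ of the events $E_j$ occur. This has probability at most $2^Ke^{-5K}\le e^{-4K}$. \qed

\subsection{Proof of Theorem~\ref{upper}}
\noindent{\bf (i) An oracle inequality.}
At most $4e^{2K}$ pairs $(h,h')$ satisfy $\max(K(h),K(h'))=K$. We apply Proposition~\ref{conc} to all the differences $h-h'$. Outside an event of probability at most $\sum_{K\ge\ln n}4e^{-2K}\le5/n^2$, every pair satisfies
\begin{align*}
\big|T(h,h')-\|h-g\|_w^2&+\|h'-g\|_w^2\big|\le\|h-h'\|_w\sqrt{\pen(h)+\pen(h')}\\
&\le\tfrac12\|h-g\|_w^2+\tfrac12\|h'-g\|_w^2+\pen(h)+\pen(h').
\end{align*}
Let $h\in\mathcal S$. The criterion in \eqref{est} is then at most $\frac32\|h-g\|_w^2+2\pen(h)$ at $h$. At $\widehat g$, it is at least
\[
T(\widehat g,h)-\pen(h)+\pen(\widehat g)\ge\tfrac12\|\widehat g-g\|_w^2-\tfrac32\|h-g\|_w^2-2\pen(h).
\]
On the exceptional event we use $\|\widehat g-g\|_w\le4$. Altogether,
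\begin{equation}\label{oracle}
\EE\|\widehat g-g\|_w^2\le\min_{h\in\mathcal S}\big\{6\|h-g\|_w^2+8\pen(h)\big\}+80/n^2 .
\end{equation}

\noindent{\bf (ii) Choice of a candidate.}
Put $r=r_n(d,A)$ if $w=f$, and $r=r_n(d,0)$ if $w\equiv1$. Since $n^{1/(2s+1)}\le nr\le n/\ln n$, the integer $K=\lfloor nr/\kappa\rfloor$ belongs to $\mathcal K$. Take a grid pair with $s-1/\ln n\le s'\le s$ and $M'=\lceil2M\rceil$. By Proposition~\ref{member}, $g\in\mathcal G(s',M')$.

Let $r'$ be the value of $r$ with $s'$ in place of $s$. Then $r'\le Cr$. This is clear if the first or third term of \eqref{rate} is the smallest. If the second is the smallest, then $d\le n^s$, and so $d^{1/s'-1/s}\le e^2$.

Let $\varepsilon^2=\Lambda r'$, where $\Lambda\ge1$ is a constant. Then $\varepsilon\le1$ for large $n$. We use the bound of Proposition~\ref{entropy} that corresponds to the smallest of the three terms defining $r'$. In each case, substitution gives
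\[
\ln\mathcal N(\varepsilon,\mathcal G(s',M'),\|\cdot\|_w)\le C\Lambda^{-1/(2s)}nr',
\]
which is at most $K/2$ when $\Lambda$ is large. Hence some $h\in\mathcal S_K$ has $\|h-g\|_w\le2\varepsilon$ and $\pen(h)\le r$. By \eqref{oracle}, $\EE\|\widehat g-g\|_w^2\le Cr$. When $w\equiv1$, orthogonality also gives $\sum_\ell\|\widehat g_\ell-g_\ell\|^2\le\|\widehat g-g\|^2$. \qed

\subsection{Tools for the lower bounds}
\paragraph{A binary submodel.}
Since $\rho$ is not a.e.\ constant, there are densities $\varphi_{+1},\varphi_{-1}$ on $\RR$ with $\int\rho\varphi_{\pm1}=\mu_0\pm\Delta$ and $0<\Delta\le1$. Call $u=\sum_\ell u_\ell(x_\ell)$ \emph{admissible} if $|u|\le1$ and the $u_\ell$ are centred elements of $\BB^s_{p,q}(M)$.

Given such a function, generate i.i.d.\ data as follows. Draw $\bX_i$ from $f$, then a sign $\sigma_i$ with conditional mean $u(\bX_i)$, and then $Y_i$ from $\varphi_{\sigma_i}$. The regression function is $g=\mu_0+\Delta u$. It is thus enough to bound from below the risk of estimating $u$ from $\mathcal D=(\sigma_i,Y_i,\bX_i)_{i\le n}$.

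The Kullback--Leibler divergence of this model from the model with $u=0$ is at most $n\|u\|_f^2$. So, if $f$ is fixed and $u=u_\omega$ depends on a random parameter $\omega$, the mutual information satisfies
\begin{equation}\label{info}
\mathrm{Inf}(\omega;\mathcal D)\le n\,\EE\|u_\omega\|_f^2 .
\end{equation}

\paragraph{Bumps.}
Fix a nonzero $C^\infty$ function $\zeta$ supported in $(0,1)$, with $|\zeta|\le1$ and $\int\zeta=0$. Put $I=\int\zeta^2\in(0,1]$. If $|t_e|\le\eta m^{-s}$ for all $e$, then
\begin{equation}\label{bump}
\sum_{e=0}^{m-1}t_e\zeta(mx-e)\quad\text{and}\quad\sum_{e=0}^{m-1}t_e\zeta^2(mx-e)\quad\text{belong to }\BB^s_{p,q}(C\eta).
\end{equation}
Indeed, the vanishing moments give $|\beta_{j,k}|\le C\eta m^{-s}2^{-j/2}\min\{1,(m2^{-j})^R\}$, and we use $s<R$ and \eqref{embed}. From now on, $\eta\in(0,1/2]$ is a sufficiently small constant.

\medskip
The next variant of Assouad's lemma allows $u_\omega$ to be nonlinear in $\omega$.

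\begin{lemma}\label{assouad}
Let $\omega$ be uniform on $\{-1,1\}^N$ and let every $u_\omega$ be admissible. Let $h_1,\ldots,h_N$ satisfy $\|\sum_zt_zh_z\|_f^2\le\sum_zt_z^2$ for all $t\in\RR^N$, and put $\xi_\omega=N^{-1/2}\sum_z\omega_zh_z$. Suppose that, for some $\beta,\delta>0$,
\[
\EE\|u_\omega\|_f^2\le\delta^2,\qquad\EE\langle u_\omega,\xi_\omega\rangle_f\ge\beta\delta,\qquad8n\delta^2\le\beta^2N.
\]
Then every estimator satisfies $\EE\|\widetilde u-u_\omega\|_f^2\ge\beta^2\delta^2/4$.
\end{lemma}
\begin{proof}
Let $\bar\omega=\EE(\omega\mid\mathcal D)$ and $\bar\xi=N^{-1/2}\sum_z\bar\omega_zh_z$. Pinsker's inequality, the independence of the $\omega_z$ and \eqref{info} give
\[
\sum_z\EE\bar\omega_z^2\le2\sum_z\mathrm{Inf}(\omega_z;\mathcal D)\le2\,\mathrm{Inf}(\omega;\mathcal D)\le2n\delta^2 .
\]
Thus $\EE\|\bar\xi\|_f^2\le\beta^2/4$. We also have $\EE\|\xi_\omega-\bar\xi\|_f^2\le1$. If $\widetilde u$ has finite risk, then $\EE\langle\widetilde u,\xi_\omega-\bar\xi\rangle_f=0$, and so
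\[
\EE\langle u_\omega-\widetilde u,\xi_\omega-\bar\xi\rangle_f=\EE\langle u_\omega,\xi_\omega\rangle_f-\EE\langle u_\omega,\bar\xi\rangle_f\ge\beta\delta/2 .
\]
The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{lower} and Remark~\ref{sup}}
Set
\[
t=\min\big\{1,\ (d^{1/s}/n)^{1/2},\ (A/n)^{1/3}\big\}.
\]
Steps (i)--(iv) give a lower bound of order $t$ under the assumption $t\ge n^{-s/(2s+1)}$. Steps (v) and (vi) supply the remaining terms by standard arguments.

\medskip\noindent{\bf (i) The design.}
Let $b$ and $m$ be the largest powers of two not exceeding $1/t$ and $nt^2$ respectively. Put $N=bm$, $k=\lfloor(nt^2)^s\rfloor$ and $D=\lceil2s\rceil$. Since $nt^2\ge n^{1/(2s+1)}$, we have $m\ge2$ and $(nt^2)^s\ge1/t$. Hence
\begin{equation}\label{param}
b\le k\le d,\qquad \frac{m^s}2\le k\le m^D,\qquad \frac mb\le2A,\qquad t\le\frac1b\le2t,\qquad N\ge\frac{nt}4 .
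\end{equation}
Let $F$ be the field with $\max(b,m)$ elements, and let $F_0\subseteq F$ have $b$ elements. Let $\pi$ be an additive surjection from $F$ onto $E=(\mathbb Z/2\mathbb Z)^{\log_2m}$. We label the elements of $E$ by $0,\ldots,m-1$. By \eqref{param}, we can choose distinct polynomials $P_1,\ldots,P_k$ in the $F$-span of $a,a^3,\ldots,a^{2D-1}$. For $z=(a,y)\in F_0\times E$, define
\[
V_\ell(z)=y+\pi(P_\ell(a)).
\]
Every fibre of $V_\ell$ contains exactly $b$ of the $N$ points $z$.

Let $f_z$ be the uniform density on the box defined by $mx_\ell\in[V_\ell(z),V_\ell(z)+1)$ for $\ell\le k$, the other coordinates being free. Set
\[
f^*=\frac1N\sum_zf_z,\qquad f=1-\theta+\theta f^*,\qquad\theta=\min\{1-c,1/(3D)\}.
\]
Then $f\ge c$, and the marginals of $f$ are uniform.

We now bound $\chi^2(f)$. Pairs involving a coordinate larger than $k$ are independent. Fix $\ell\ne v$ in $\{1,\ldots,k\}$, and let $\nu$ be the law of $(V_\ell(z),V_v(z))$ for uniform $z$. Then $\nu(e,e')=Q(e-e')/m$, where $Q$ is the law of $\pi(P(a))$ for uniform $a\in F_0$ and $P=P_\ell-P_v$. The degree of $P$ is odd and less than $2D$. We claim that
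\begin{equation}\label{chi}
\iint(f^*_{\ell,v}-1)^2=m^2\sum_{e,e'}\big(\nu(e,e')-m^{-2}\big)^2=m\sum_eQ(e)^2-1\le\frac{4D^2m}b .
\end{equation}
If $b\le m$, then $\pi$ is a bijection, so $Q(e)\le2D/b$ and the inequality follows. If $b>m$, then $F_0=F$. Weil's bound \cite[Theorem 5.38]{ln} states that $|\sum_{a\in F}\psi(P(a))|\le(\deg P-1)\sqrt{|F|}$ when $\psi$ is a nontrivial additive character and $\deg P$ is prime to $|F|$. Every nontrivial Fourier coefficient of $Q$ is therefore at most $2D/\sqrt b$ in modulus, and Parseval's identity gives the inequality.

By \eqref{param} and \eqref{chi}, $\chi^2(f)\le8\theta^2D^2A\le A$.

\medskip\noindent{\bf (ii) The regression functions.}
Let $(\omega_z)$ be independent uniform signs, and put $\lambda=1/(2\sqrt b)$. Define
\[
U_\ell(e)=\sin\Big(\lambda\sum_{z:V_\ell(z)=e}\omega_z\Big),\qquad
\bar U_\ell(e)=U_\ell(e)-\frac1m\sum_{e'}U_\ell(e'),
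\]
\[
u_\omega(\bx)=\frac\eta k\sum_{\ell=1}^k\sum_{e=0}^{m-1}\bar U_\ell(e)\,\zeta^2(mx_\ell-e).
\]
The components are centred and $|u_\omega|\le2\eta$. Since $k\ge m^s/2$, \eqref{bump} shows that $u_\omega$ is admissible.

\medskip\noindent{\bf (iii) Bound for the norm.}
Suppose that the fibres $\{V_\ell=e\}$ and $\{V_v=e'\}$ share $j$ points, so that $j=N\nu(e,e')$. The identity $2\sin x\sin y=\cos(x-y)-\cos(x+y)$ gives
\[
\EE\big(U_\ell(e)U_v(e')\big)=\Gamma(j),\qquad
\Gamma(j)=\tfrac12(\cos\lambda)^{2(b-j)}\big(1-(\cos2\lambda)^j\big).
\]
Since $|\ln\cos x|\le x^2$ for $|x|\le1$, we have $|\Gamma'|\le3\lambda^2\le1/b$ on the real interval $[0,b]$. The marginals of $\nu$ are uniform. Hence, for $\ell\ne v$,
\begin{align*}
\EE\sum_{e,e'}\nu(e,e')\bar U_\ell(e)\bar U_v(e')
&=\sum_{e,e'}\big(\nu(e,e')-m^{-2}\big)\big(\Gamma(N\nu(e,e'))-\Gamma(Nm^{-2})\big)\\
&\le\frac Nb\sum_{e,e'}\big(\nu(e,e')-m^{-2}\big)^2\le\frac{4D^2}b,
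\end{align*}
where the last step uses \eqref{chi}. In the expansion of $\EE\|u_\omega\|_f^2$, the term $(\ell,v)$ equals $\theta I^2\eta^2/k^2$ times this expectation. Each diagonal term is at most $\eta^2/k^2$. Since $k\ge b$, we obtain
\[
\EE\|u_\omega\|_f^2\le\delta^2,\qquad\text{where }\delta^2=5D^2\eta^2/b .
\]

\noindent{\bf (iv) Bound for the correlation.}
Put $h_z=\sqrt{\theta/N}\,f_z/f$. By the Cauchy--Schwarz inequality,
\[
\Big\|\sum_zt_zh_z\Big\|_f^2\le\int\Big(\sum_zt_z^2f_z\Big)\frac{\theta f^*}f\le\sum_zt_z^2 .
\]
The expectation $\EE(\omega_zU_\ell(e))$ equals $\sin\lambda\,(\cos\lambda)^{b-1}$ if $V_\ell(z)=e$, and vanishes otherwise. Moreover, $\sin\lambda\ge0.9\lambda$ and $(\cos\lambda)^b\ge7/8$. Therefore
\begin{align*}
\EE\langle u_\omega,\xi_\omega\rangle_f
&=\frac{\sqrt\theta\,\eta I}{Nk}\sum_z\sum_{\ell=1}^k\EE\big(\omega_z\bar U_\ell(V_\ell(z))\big)\\
&=\sqrt\theta\,\eta I\Big(1-\frac1m\Big)\sin\lambda\,(\cos\lambda)^{b-1}\ge\frac{\sqrt\theta\,\eta I}{8\sqrt b}=\beta\delta,
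\end{align*}
where $\beta=\sqrt\theta I/(8\sqrt5D)$ does not depend on $\eta$. By \eqref{param}, $8n\delta^2\le320D^2\eta^2N\le\beta^2N$ for small $\eta$. Lemma~\ref{assouad} now bounds the risk from below by $\beta^2\delta^2/4\ge t/C$.

For Remark~\ref{sup}, take $A=1$. If $b\le m$, then $f^*_{\ell,v}\le m\max Q\le2Dm/b\le4D$. If $b>m$, every fibre of $\pi$ has $b/m$ elements, so $Q\le2D/m$ and $f^*_{\ell,v}\le2D$. Thus $|f_{\ell,v}-1|\le4D\theta$, and the argument above works for any smaller fixed $\theta>0$. The next two steps use $f\equiv1$.

\medskip\noindent{\bf (v) The smoothness term.}
Take $f\equiv1$, $k=\min(d,\lfloor n^{s/(2s+1)}\rfloor)$, $m=\lceil n^{1/(2s+1)}\rceil$ and
\[
u_\omega(\bx)=\eta\, n^{-s/(2s+1)}\sum_{\ell=1}^k\sum_{e=0}^{m-1}\omega_{\ell,e}\,\zeta(mx_\ell-e).
\]
These functions are admissible by \eqref{bump}. Apply Lemma~\ref{assouad} to the $N=km$ normalized bumps, with $\beta=1$ and $\delta^2=\eta^2Ikn^{-2s/(2s+1)}$. The risk is at least $C^{-1}\min\{dn^{-2s/(2s+1)},n^{-s/(2s+1)}\}$.

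\medskip\noindent{\bf (vi) The selection term.}
Suppose that $\ln d\ge n^{1/(2s+1)}$. Take $f\equiv1$ and $k=\lceil\sqrt{n/\ln d}\,\rceil$. Form $k$ disjoint groups of $\lfloor d/k\rfloor\ge\sqrt d$ coordinates. Draw $\ell_j$ uniformly from group $j$, independently over $j$, and let $u=(\eta/k)\sum_j\zeta(x_{\ell_j})$. By \eqref{info},
\[
\sum_j\mathrm{Inf}(\ell_j;\mathcal D)\le n\eta^2/k\le\eta^2k\ln d .
\]
By Fano's inequality, any guesses of $\ell_1,\ldots,\ell_k$ contain at least $k/2$ errors on average. Given $\widetilde u$, guess in each group the index $\ell$ that maximizes $\int\widetilde u(\bx)\zeta(x_\ell)d\bx$. By Bessel's inequality, each error contributes at least $I\eta^2/(2k^2)$ to $\|\widetilde u-u\|^2$. The risk is thus at least $I\eta^2/(4k)\ge C^{-1}\min\{1,\sqrt{\ln(2d)/n}\}$.

\medskip\noindent{\bf (vii) Conclusion.}
If $d\le n^{s/(2s+1)}$, step (v) suffices. Otherwise, we use
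\[
\min\{1,r_n(d,A)\}\le n^{-s/(2s+1)}+t+\min\big\{1,\sqrt{\ln(2d)/n}\big\}.
\]
Step (v) gives the first term. The other two are given by steps (iv) and (vi) whenever they exceed $2n^{-s/(2s+1)}$. We keep the design that yields the largest bound. \qed

\subsection{Proof of Theorem~\ref{unknown}}
We construct a mixture of models with $g_1=0$ that is close in total variation to a model with $g_1\ne0$.

Put $m=n^2$, $k=\lceil n^{2s}\rceil$ and $\theta=\min\{1-c,\sqrt A\}$. Since $d\ge1+5k^2$, we can form $k$ disjoint groups of $5k$ coordinates in $\{2,\ldots,d\}$. Independently for each group $j$, draw a uniform index $\ell_j$ in it and uniform signs $\omega_{j,e}$. Set $\xi_j(x)=\sum_{e=0}^{m-1}\omega_{j,e}\zeta(mx-e)$ and
\[
f(\bx)=1-\theta+\theta\prod_{j=1}^k\big(1+\zeta(x_1)\xi_j(x_{\ell_j})\big),\qquad
u(\bx)=\frac\eta k\sum_{j=1}^k\xi_j(x_{\ell_j}).
\]
The density $f$ has uniform marginals, $f\ge c$ and $|f_{\ell,v}-1|\le\theta$, so \eqref{design} holds. The function $u$ is admissible by \eqref{bump}, and its first component is zero.

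The design can be generated as follows. Draw independently a uniform $X_{1,i}$ and a Bernoulli variable $B_i$ with mean $\theta$, and put $T_i=B_i\zeta(X_{1,i})$. Given these, the other coordinates are independent: $X_{\ell_j,i}$ has density $1+T_i\xi_j$, and the rest are uniform. We modify the law of the data in two steps.

\medskip\noindent{\bf (i) Changing the responses.}
Given $T_i$ and the parameters, $u(\bX_i)$ has mean $\eta IT_i$ and variance at most $\eta^2/k$. Replace the conditional mean $u(\bX_i)$ of $\sigma_i$ by $\eta IT_i$. The Kullback--Leibler divergence between two signs with means $a$ and $a'$, where $|a'|\le1/2$, is at most $2(a-a')^2$. So the divergence between the two joint laws is at most $2n\eta^2/k$. This tends to zero because $s>1/2$. By Pinsker's inequality, the change in total variation is at most $1/4$.

\medskip\noindent{\bf (ii) Changing the design.}
Under the new law, condition on $(X_{1,i},B_i,\sigma_i,Y_i)_{i\le n}$, which is independent of the parameters. The groups are then independent. The covariates of one group have joint density
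\[
\frac1{5k}\sum_{\ell\text{ in the group}}\Lambda(x_{\ell,1},\ldots,x_{\ell,n}),\qquad
\Lambda(x_1,\ldots,x_n)=\EE_\xi\prod_{i=1}^n\big(1+T_i\xi(x_i)\big),
\]
where $\xi$ is distributed as $\xi_1$. If $\xi'$ is an independent copy, then $\int\xi\xi'$ is $I/m$ times a sum of $m$ independent signs. Hence $\int\Lambda=1$ and
\[
\int\Lambda^2=\EE_{\xi,\xi'}\prod_{i=1}^n\Big(1+T_i^2\int\xi\xi'\Big)
\le\EE_{\xi,\xi'}\exp\Big(\sum_{i=1}^nT_i^2\int\xi\xi'\Big)\le e^{n^2/(2m)}<2 .
\]
Each group thus has $\chi^2$ divergence at most $1/(5k)$ from the uniform law. The $k$ groups together have divergence at most $e^{1/5}-1<1/4$. Replacing all their covariates by independent uniform variables changes the law by at most $1/4$ in total variation.

\medskip\noindent{\bf (iii) Conclusion.}
After both changes, the data are i.i.d., the design is uniform and $\EE(\sigma_i\mid\bX_i)=\eta I\theta\zeta(X_{1,i})$. This model belongs to the class, and its first component is $g_1=\Delta\eta I\theta\zeta$. It is within total variation $1/2$ of a mixture of models with $g_1=0$. By Le Cam's two-point argument, every estimator of $g_1$ has maximal risk at least $\|\Delta\eta I\theta\zeta\|^2/8$.

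Finally, given an estimator $\widetilde g$, let $\widetilde g_1$ be its centred integral over $x_2,\ldots,x_d$. Then
\[
\|\widetilde g-g\|_f^2\ge c\|\widetilde g-g\|^2\ge c\|\widetilde g_1-g_1\|^2,
\]
which proves the second claim. \qed

\end{document}
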